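\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PCM}{\mathcal{PCM}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Efficiency analysis of arbitrarily perturbed pairwise comparison
matrices: an exact criterion and a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
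\maketitle

\begin{abstract}
A weight vector derived from a pairwise comparison matrix is efficient if no
other weight vector approximates every element at least as well and some
element better. The principal right eigenvector is efficient when at most two
comparisons of a consistent matrix are perturbed, and \'Abele-Nagy, Boz\'oki
and Reb\'ak asked for a necessary and sufficient condition in general. We give
a condition that refers to neither the eigenvalue nor the eigenvector, and
show that the least degree of a polynomial condition for $n\times n$ matrices
has order exactly $n^2$. The main result is a universality theorem. Let the
perturbed elements of a consistent matrix be multiplied or divided by factors
$x_1,\dots,x_k\ge1$, each of which may occur in many positions. A set
containing a neighbourhood of $(1,\dots,1)$ is the set of factors giving an
efficient eigenvector, for some choice of positions, if and only if it is
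closed and semialgebraic over the rationals. Deciding whether a choice of
positions always gives an efficient eigenvector is complete for the universal
theory of the reals, and efficiency is not determined by the principal
eigenvalue together with the principal submatrices of any fixed size.
\end{abstract}

\section{Introduction}

A decision maker who has to weight several criteria usually finds it easier to
compare them two at a time. The estimated ratios form a pairwise comparison
matrix (PCM), that is, a positive matrix $\bA=[a_{ij}]$ with $a_{ji}=1/a_{ij}$.
We write $\PCM_n$ for the set of such matrices of size $n\times n$. A PCM is
consistent if $a_{ij}a_{j\ell}=a_{i\ell}$ for all $i,j,\ell$. Saaty's
eigenvector method \cite{Saaty} takes as weights the positive solution
$\bw^{EM}$ of $\bA\bw^{EM}=\lambda_{\max}\bw^{EM}$, and measures inconsistency
by $(\lambda_{\max}-n)/(n-1)$.

The ratios of the weights are meant to approximate the elements of $\bA$. A
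minimal requirement is efficiency: it should be impossible to improve one of
these approximations without spoiling another. Blanquero, Carrizosa and Conde
\cite{BCC} found that $\bw^{EM}$ can fail this requirement, and Boz\'oki
\cite{Bozoki} showed that it can fail at arbitrarily small inconsistency. The
linear programs of \cite{BCC,BF} test a given weight vector, but they do not
say which matrices have an efficient eigenvector. The question of a necessary
and sufficient condition was posed by \'Abele-Nagy and Boz\'oki \cite{AB}, and
it is Open problem~1 of \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR}.

The question has been approached one family of matrices at a time. The
eigenvector is efficient if a consistent matrix is perturbed in one \cite{AB}
or two \cite{ABR} elements and their reciprocals. Triple perturbed families
were analyzed by Fernandes and Furtado \cite{FF} and by Fernandes and Palheira
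\cite{FP}. Furtado and Johnson proved efficiency for block perturbations with
a constant pattern \cite{FJblock} and for perturbations of one row and column
\cite{FJperron}. The latter paper also characterizes the inefficient case for
$n=4$. Fernandes \cite{Fernandes} studied the structure of the digraph
attached to an inefficient eigenvector. A recent survey is \cite{BC}.

In \cite{ABR} the perturbation factors are called $\delta$ and $\gamma$, and
the signs of $\delta-1$, $\gamma-1$ and $\delta-\gamma$ decide every
inequality needed in the proof. One may hope that larger families are governed
by longer lists of similar comparisons. We show that they are not. As soon as
the same two factors may occur in several positions, essentially \emph{every}
closed condition expressible by polynomial inequalities in $\delta$ and
$\gamma$ is the exact condition of efficiency for some family. The same holds
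for any number of factors. Repeated factors are the usual situation in
practice, where judgements are made in a few verbal grades and a numerical
scale is assigned to the grades afterwards. That the ranking given by the
eigenvector can depend on this scale was shown by Genest, Lapointe and Drury
\cite{GLD}.

Section 2 contains the definitions and two examples. Section 3 presents the
results: a general necessary and sufficient condition, the optimality of its
degree up to a constant factor, and the universality theorem with its
consequences. Section 4 concludes. The longer proofs are given in full in the
Appendix.

\section{Efficiency and perturbation patterns}

\begin{definition}
A positive vector $\bw$ is \emph{efficient} for $\bA\in\PCM_n$ if there is no
positive vector $\bw'$ such that
$|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, with strict inequality
for some $i,j$.
\end{definition}

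Let $G(\bA,\bw)$ be the digraph on $\{1,\dots,n\}$ that has the arc $i\to j$,
for $i\ne j$, exactly when $w_i/w_j\ge a_{ij}$.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $\bw$ is efficient for $\bA$ if and only if $G(\bA,\bw)$ is
strongly connected.
\end{theorem}

Thus $\bw$ is inefficient exactly when no arc leaves some nonempty proper set
of nodes. A positive diagonal similarity does not change $G(\bA,\bw^{EM})$.
When a consistent matrix is perturbed, we may therefore assume that all its
elements are~$1$.

\begin{definition}
A \emph{pattern with $k$ grades} is a skew-symmetric matrix $\Pi=[\pi_{ij}]$
with elements in $\{0,\pm1,\dots,\pm k\}$. A \emph{scale} is a point
$\bx=(x_1,\dots,x_k)$ of $X_k=[1,\infty)^k$. With $x_0=1$ and $x_{-m}=1/x_m$,
they define the PCM $\bA_\Pi(\bx)=[x_{\pi_{ij}}]$. The \emph{efficiency region}
of $\Pi$ is
\[
\Reg(\Pi)=\{\bx\in X_k:\ \bw^{EM}\text{ is efficient for }\bA_\Pi(\bx)\}.
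\]
\end{definition}

Every PCM has the form $\bA_\Pi(\bx)$. We write $x^*=\max_{1\le m\le k}x_m$,
and $\one$ for a vector of ones. The matrix $\bA_\Pi(\one)$ is consistent, so
$\one\in\Reg(\Pi)$.

\begin{example}
The theorem of \cite{ABR} states that $\Reg(\Pi)=X_2$ whenever $\Pi$ has two
grades and each is used in one pair of positions.
\end{example}

\begin{example}\label{ex:cyclic}
Let
\[
\mathbf C(x)=\begin{pmatrix}1&x&1/x\\1/x&1&x\\x&1/x&1\end{pmatrix},\qquad
\bA_\Pi(x)=\begin{pmatrix}\mathbf C(x)&\one\\ \one^T&1\end{pmatrix}.
\]
This matrix belongs to the family of \cite{Bozoki}. Its eigenvector is
$(1,1,1,w_4)^T$, where $\lambda_{\max}(1-w_4)=x+1/x-2$. For $x>1$ we get
$w_4<1$, and no arc leaves node $4$. Hence $\Reg(\Pi)=\{1\}$.
\end{example}

A set is \emph{semialgebraic over $\mathbb Q$} if it is defined by a finite
Boolean combination of polynomial inequalities with integer coefficients. We
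use the finiteness theorem of real algebraic geometry in the version that
preserves the field of coefficients.

\begin{theorem}[{\cite{Delzell}; see also \cite[Section 2.4]{PD}}]
\label{thm:finite}
If $\Omega\subseteq\mathbb R^k$ is closed and semialgebraic over $\mathbb Q$,
then there are polynomials $P_{ji}$ with integer coefficients such that
\begin{equation}\label{eq:cnf}
\Omega=\bigcap_{j=1}^r\ \bigcup_{i=1}^{m_j}\{\bx:P_{ji}(\bx)\ge0\}.
\end{equation}
\end{theorem}

Finally, we need a measure of how complicated a general condition is.

\begin{definition}
A \emph{polynomial criterion} for size $n$ is a finite list of real
polynomials in the $n^2$ elements of $\bA\in\PCM_n$ whose signs ($+$, $0$ or
$-$) determine whether $\bw^{EM}$ is efficient. Its degree is the largest
degree in the list. The least degree of a polynomial criterion is denoted by
$\Delta(n)$.
\end{definition}

Neither the length of the list nor the way in which the signs are combined is
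restricted.

\section{Main results: an exact criterion and the universality of efficiency
regions}

We begin with the criterion. It rests on the classical fact that commuting
nonnegative matrices, one of them irreducible, share a Perron vector (see, for
example, \cite[Section 7]{KSS}).

\begin{theorem}\label{thm:criterion}
Let $\bA\in\PCM_n$. For $i\ne j$, consider the following linear system in the
unknown $n\times n$ matrix $\bB$:
\begin{equation}\label{eq:LP}
\bA\bB=\bB\bA,\qquad \bB\ge0,\qquad \one^T\bB\one=1,\qquad
b_{i\ell}\ge a_{ij}b_{j\ell}\quad(\ell=1,\dots,n).
\end{equation}
The principal right eigenvector is efficient if and only if the pairs $(i,j)$
for which \eqref{eq:LP} is solvable form a strongly connected digraph.
\end{theorem}

\begin{proof}
Put $\bw=\bw^{EM}$. By Theorem~\ref{thm:BCC}, it suffices to show that
\eqref{eq:LP} is solvable exactly when $w_i\ge a_{ij}w_j$. If $\bB$ is a
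solution, then $\bA\bB\bw=\lambda_{\max}\bB\bw$. The eigenvalue
$\lambda_{\max}$ is simple, and $\bB$ is nonnegative and nonzero, so
$\bB\bw=\mu\bw$ with $\mu>0$. Multiplying the last inequalities of
\eqref{eq:LP} by $w_\ell$ and adding them gives $\mu w_i\ge\mu a_{ij}w_j$.
Conversely, if $w_i\ge a_{ij}w_j$, then $\bB=\bw\by^T$ is a solution, where
$\by$ is a suitably normalized left Perron vector.
\end{proof}

The coefficients of \eqref{eq:LP} involve only the elements of $\bA$. For a
rational matrix the criterion can therefore be checked exactly in polynomial
time, ties included, although $\bw^{EM}$ is in general irrational.

\begin{example}
Let $n\ge5$, $a_{12}=\delta>1$, $a_{34}=\gamma>1$, and let the other elements
above the diagonal be $1$. A multiple of $\bA$ itself solves \eqref{eq:LP} for
every arc of the cycle $1\to4\to3\to5\to\dots\to n\to2\to1$. This is the cycle
obtained in \cite[Corollary 3]{ABR} from explicit eigenvector formulas.
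\end{example}

The next theorem shows that no polynomial criterion is of substantially lower
degree than the one that comes from Theorem~\ref{thm:criterion}.

\begin{theorem}\label{thm:degree}
For every $n$ there is a polynomial criterion of degree at most $n^2$ with
integer coefficients. For $n\ge23$,
\[
\frac18\left\lfloor\frac{n-11}{6}\right\rfloor^2\le\Delta(n)\le n^2 .
\]
\end{theorem}

\begin{proof}
Write \eqref{eq:LP} as a system of inequalities in $n^2$ unknowns. Its
coefficients are integer polynomials of degree at most one in the elements of
$\bA$, and its right-hand sides are constant. The solution set is bounded, so
it is nonempty exactly when it has a vertex. A vertex is the solution of a
nonsingular square subsystem, taken with equality, that satisfies the other
inequalities. By Cramer's rule, its existence is decided by the signs of the
minors of order $n^2$ of the coefficient matrix and of order $n^2+1$ of the
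augmented matrix. All of these have degree at most $n^2$. The lower bound is
Proposition~\ref{prop:lower} in the Appendix.
\end{proof}

Products of elements along paths and cycles are a basic tool in describing the
set of efficient vectors of a matrix \cite{FJcycle}. A comparison of two such
products has degree at most $n$. For large $n$, therefore, no combination of
such comparisons can tell whether $\bw^{EM}$ belongs to that set.

We now come to the main result. It is a universality theorem in the spirit of
Mn\"ev's theorem on point configurations \cite{Mnev}. Here the prescribed set
is realized exactly, in its own coordinates.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $\Omega\subseteq X_k$ contain a neighbourhood of $\one$
in $X_k$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Omega=\Reg(\Pi)$ for some pattern $\Pi$ with $k$ grades;
\item[(ii)] $\Omega$ is closed and semialgebraic over $\mathbb Q$.
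\end{enumerate}
Moreover, for any $\zeta>0$ the pattern can be chosen so that, if $n$ is its
size, each row has at most $\zeta n$ perturbed elements and
$\lambda_{\max}\le n+\zeta n(x^*-1)$ for every scale.
\end{theorem}

\begin{proof}
Assume (i). Substituting $\bA_\Pi(\bx)$ into the criterion of
Theorem~\ref{thm:degree} and clearing the positive denominators shows that
$\Omega$ is semialgebraic over $\mathbb Q$. That no arc leaves a given set of
nodes is a system of strict inequalities, and the normalized eigenvector is
continuous in $\bx$. Hence $\Omega$ is closed.

Assume (ii), and write $\Omega$ in the form \eqref{eq:cnf}. Choose
$\eta\in(0,1]$ such that every scale with $x^*<1+\eta$ lies in $\Omega$.
Lemma~\ref{lem:forms} replaces the $P_{ji}$ by homogeneous polynomials
$H_{ji}$ of a common degree in the quantities $x_m^{\pm1}-1$, without changing
their signs at any $\bx\ne\one$. From these the Appendix constructs a pattern
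whose nodes fall into classes of equal weight (Lemma~\ref{lem:blocks}).

The weights of the classes follow prescribed levels (Lemma~\ref{lem:levels}),
and the $j$th union in \eqref{eq:cnf} corresponds to a threshold weight
$\theta_j$. Each $H_{ji}$ has two classes $T^+$ and $T^-$, whose weights are
exactly $\theta_j+\kappa_{ji}H_{ji}$ and $\theta_j-\kappa_{ji}H_{ji}$ with
$\kappa_{ji}>0$ (Lemma~\ref{lem:test}). The class $T^+$ can be entered from
below the threshold, and from $T^-$ an arc leads above it. A path can
therefore cross the threshold through $T^+\to T^-$ when $H_{ji}\ge0$.

If $\bx\in\Omega\setminus\{\one\}$, every threshold can be crossed, and the
digraph is strongly connected by Lemma~\ref{lem:cycle}. If $\bx\notin\Omega$,
then $x^*\ge1+\eta$ and, for some $j$, all the $H_{ji}$ are negative. By
Lemma~\ref{lem:cut} the digraph is not strongly connected. The scale $\one$
belongs to both $\Omega$ and $\Reg(\Pi)$, so the two sets are equal.

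The construction works for every sufficiently large class size $M$. The last
assertion thus follows from Lemma~\ref{lem:blocks}(d).
\end{proof}

For instance, there is a pattern with one grade whose eigenvector is efficient
exactly for $x\in[1,2]\cup\{3,5,7\}$. There is a pattern with two grades whose
eigenvector is inefficient exactly when $(\delta-5)^2+(\gamma-5)^2<1$.

The hypothesis on a neighbourhood of $\one$ cannot be omitted. By the next
proposition, $\{1\}\cup[2,\infty)$ is not an efficiency region.

\begin{proposition}\label{prop:rigid}
If $\Pi$ has one grade and $\Reg(\Pi)$ contains no neighbourhood of $1$ in
$X_1$, then $\Reg(\Pi)$ is bounded.
\end{proposition}

Two further consequences of the construction are proved in the Appendix. The
first concerns theorems of the kind proved in \cite{AB,ABR}, which assert
efficiency for all values of the factors. The class $\forall\mathbb R$
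consists of the problems reducible in polynomial time to deciding that a
system of polynomial equations and inequalities with integer coefficients has
no real solution. It contains coNP.

\begin{corollary}\label{cor:hard}
Given a pattern $\Pi$, with the number $k$ of grades as part of the input, it
is $\forall\mathbb R$-complete to decide whether $\Reg(\Pi)=X_k$. The same
holds if only scales with $1<x_1<\dots<x_k$ are considered.
\end{corollary}

The second concerns conditions based on inconsistency indices, which are
usually computed from $\lambda_{\max}$ or from the $3\times3$ principal
submatrices.

\begin{corollary}\label{cor:local}
For every $q\ge1$ there are two PCMs of the same size, with elements in
$\{1/2,1,2\}$, that have the same principal eigenvalue and the same principal
submatrices of size at most $q$, such that the principal right eigenvector is
efficient for one and inefficient for the other. Here submatrices are counted
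with multiplicity and up to reordering of the indices.
\end{corollary}

\section{Conclusions}

We have given a necessary and sufficient condition for the efficiency of the
principal right eigenvector in terms of the matrix elements, and shown that
its degree is optimal up to a constant factor. For perturbed consistent
matrices we have determined all efficiency regions that contain a
neighbourhood of the consistent scale. They obey no restriction other than
being closed and semialgebraic over $\mathbb Q$. The simple behaviour of the
double perturbed case thus does not come from having only two factors, since
it is lost when those factors are repeated.

The matrices we construct are large, and we have not tried to optimize their
size or the constant in Theorem~\ref{thm:degree}. The results leave room for
convenient conditions at the sizes common in applications. Two questions
remain open. Our patterns contain intransitive judgements, and we do not know
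whether Theorem~\ref{thm:main} holds without them. We have also not classified
the regions that contain no neighbourhood of $\one$, such as the one in
Example~\ref{ex:cyclic}.

\newpage
\section*{Appendix}

We write $\lambda=\lambda_{\max}$ and $\bw=\bw^{EM}$ throughout.

\subsection*{A. Two preliminary lemmas}

Let $\bx\in X_k$, $\bx\ne\one$, and let $\Sigma=\{\pm1,\dots,\pm k\}$. Put
\[
z_a=x_a-1\quad(a\in\Sigma),\qquad U=\sum_{m=1}^kz_m,\qquad
V=\sum_{m=1}^kz_{-m},\qquad s=U+V .
\]
Then $|z_a|\le U$ and $0<-V\le\min\{U,k\}$. Since
$z_m+z_{-m}=-z_mz_{-m}=(x_m-1)^2/x_m$, the number $s$ is both a linear and a
quadratic form in $\bz=(z_a)$:
\begin{equation}\label{eq:s}
s=\sum_{a\in\Sigma}z_a=-\sum_{m=1}^kz_mz_{-m}>0 .
\end{equation}

\begin{lemma}\label{lem:forms}
Let $P$ be an integer polynomial of degree at most $e$, where $e\ge1$. There
is a homogeneous integer polynomial $H$ of degree $2e$ with
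$H(\bz)=s^eP(\bx)$.
\end{lemma}

\begin{proof}
Let $P^{(j)}$ be the homogeneous part of degree $j$ of
$P(1+z_1,\dots,1+z_k)$. By \eqref{eq:s} we can take
\[
H=\sum_{j=0}^eP^{(j)}\cdot\Big(\sum_{a\in\Sigma}z_a\Big)^j
\Big(-\sum_{m=1}^kz_mz_{-m}\Big)^{e-j}.\qedhere
\]
\end{proof}

Our patterns consist of circulant blocks. Take a finite set of \emph{classes}
and integers $0\le p^m_{IJ}\le\beta$, for all classes $I,J$ (possibly equal)
and all grades $m$. We say that \emph{$I$ beats $J$} $p^m_{IJ}$ times in grade
$m$. Fix an integer $M>2k\beta$. The nodes of the class $I$ are the pairs
$(I,i)$ with $i\in\mathbb Z/M\mathbb Z$. Put
\[
\pi_{(I,i),(J,i+t)}=m,\quad \pi_{(J,i+t),(I,i)}=-m
\qquad\text{for }(m-1)\beta<t\le(m-1)\beta+p^m_{IJ},
\]
and let the other elements of $\Pi$ be $0$. The residues
$0,\pm1,\dots,\pm k\beta$ are distinct modulo $M$, so this defines a pattern.

Every row of the block $(I,J)$ of $\bA_\Pi(\bx)$ has the sum $M+E_{IJ}$, where
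\[
E_{IJ}=\sum_{m=1}^k\big(p^m_{IJ}z_m+p^m_{JI}z_{-m}\big).
\]
The Perron vector of $[M+E_{IJ}]$, repeated on the nodes of each class, is
therefore a positive eigenvector of $\bA_\Pi(\bx)$. Hence $\bw$ has a constant
value $w_I$ on each class, and
\begin{equation}\label{eq:eigen}
\lambda w_I=W+\sum_JE_{IJ}w_J,\qquad W=M\sum_Jw_J .
\end{equation}
For $I\ne J$, write $I\to J$ if $G(\bA_\Pi(\bx),\bw)$ has an arc from a node
of $I$ to a node of $J$.

\begin{lemma}\label{lem:blocks}
Each class induces a strongly connected subgraph, and the following hold.
\begin{enumerate}
\item[(a)] If $I\ne J$ and $w_I\ge w_J$, then $I\to J$.
\item[(b)] If $I\ne J$ and $J$ beats $I$ at least once in every grade, then
$I\to J$.
\item[(c)] If $w_I<w_J$ and $I\to J$, then $J$ beats $I$ at least once in some
grade.
\item[(d)] Put $\rho=k\beta/M<1/2$. Each row has at most $2\rho n$ perturbed
elements, $\lambda\le n+\rho n(x^*-1)$, and $W\le2\lambda w_I$ for every $I$.
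\end{enumerate}
\end{lemma}

\begin{proof}
The weights within a class are equal, and so are the elements in the positions
$((I,i),(I,i+1))$. The corresponding cycle is thus present in at least one
direction. Part (a) holds because the element in position $((I,i),(J,i))$ is
$1$. In (c), the arc requires an element smaller than $1$ in the block
$(I,J)$.

Each row of a block has at most $k\beta$ elements above $1$ and at most
$k\beta$ below $1$. Hence
\[
\frac M2\le M\big(1-\rho(1-1/x^*)\big)\le M+E_{IJ}
\le M\big(1+\rho(x^*-1)\big),
\]
and (d) follows. Since $2\rho\le1$, we have
$1+\rho(x^*-1)\le x^*\big(1-\rho(1-1/x^*)\big)$. So any two of the numbers
$M+E_{IJ}$ have ratio at most $x^*$, and $w_I/w_J\ge1/x^*$ for all $I,J$.
Under the hypothesis of (b) the block $(I,J)$ contains the element $1/x^*$,
which gives the arc.
\end{proof}

\subsection*{B. The construction for Theorem~\ref{thm:main}}

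Let $\eta\in(0,1]$, and let $H_{ji}$ ($1\le j\le r$, $1\le i\le m_j$, with
$r,m_j\ge1$) be homogeneous integer polynomials in $\bz$ of a common degree
$d\ge1$. For a word $\nu=a_1\dots a_q$ over $\Sigma$, put $|\nu|=q$ and
$z^\nu=z_{a_1}\cdots z_{a_q}$. The empty word is $\emptyset$, and
$z^\emptyset=1$. Write each of the polynomials as
$\sum_{|\nu|=d}h_\nu z^\nu$ with integers $h_\nu$. Let the integer $h\ge1$
bound all the $|h_\nu|$ of all the polynomials. Put $c_j=4j+4$.

There is one distinguished class $O$, the \emph{hub}. Every other class $I$
has a positive integer \emph{level} $\ell_I$. Three classes $Y_0,Y_1,Y_2$ have
the levels $1$, $6$ and $c_r+2$. The remaining classes form disjoint
\emph{modules}, one for each $H_{ji}$. The modules with the same $j$ form
\emph{group} $j$. A module of group $j$ has the following classes for each
sign $\eps\in\{+,-\}$, with the levels shown. We identify the signs with
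$\pm1$.
\[
\begin{array}{|c|c|c|c|c|c|c|}\hline
 &T^\eps&K_1^\eps&K_2^\eps&L_1^\eps&L_2^\eps&N_\nu^\eps\ \ (0\le|\nu|\le d)\\
\hline
\eps=+&c_j&c_j-1&c_j-1&c_j-3&c_j+5&c_r+2\\ \hline
\eps=-&c_j&c_j+3&c_j-5&c_j+1&c_j+1&c_r+2\\ \hline
\end{array}
\]
For both signs, the $K$ classes have average level $c_j-1$ and the $L$ classes
have average level $c_j+1$. The weights of $T^+$ and $T^-$ will depend only on
these averages, whereas the arcs depend on the individual levels.

The multiplicities are as follows. The first three rules apply within each
module, and multiplicities not listed are zero.
\begin{enumerate}
\item[(R1)] $K_1^\eps$ and $K_2^\eps$ beat $T^\eps$, and $T^\eps$ beats
$L_1^\eps$ and $L_2^\eps$, once in every grade.
\item[(R2)] Let $|\nu|<d$ and $a\in\Sigma$. If $a>0$, then $N_{\nu a}^\eps$
beats $N_\nu^\eps$ once in grade $a$. If $a<0$, then $N_\nu^\eps$ beats
$N_{\nu a}^\eps$ once in grade $-a$.
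\item[(R3)] For $|\nu|=d$ and all signs $\eps,\eps'$, the class $T^\eps$ beats
$N_\nu^{\eps'}$ exactly $h+\eps\eps'h_\nu$ times in every grade.
\item[(R4)] $Y_1$ beats $Y_0$, and $O$ beats $Y_2$, once in every grade.
\item[(R5)] In every grade, each $I\ne O$ beats $O$ exactly $\alpha_I$ times,
and $O$ beats itself $D$ times.
\end{enumerate}
The constants are chosen in the following order. Rules (R1)--(R4) determine
\[
R=\max_{I\ne O}\sum_{J\ne O}\sum_{m=1}^k\big(p^m_{IJ}+p^m_{JI}\big),
\qquad\Gamma=10R+3 .
\]
Put $\alpha_I=\Gamma\ell_I$, except that $\alpha_I=\Gamma\ell_I+\eps$ for the
classes $I=N_\emptyset^\eps$. Let
\[
\alpha=\sum_{I\ne O}\alpha_I,\qquad D=\lceil16k\alpha/\eta\rceil .
\]
Finally, let $\beta$ be the largest multiplicity and take any $M>2k\beta$.
Note that $\alpha\ge\Gamma$, and that $\sum_{J\ne O}|E_{IJ}|\le RU$ for
$I\ne O$. The next four lemmas concern this pattern and an arbitrary scale
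$\bx\ne\one$.

\begin{lemma}\label{lem:levels}
We have $RU<\lambda/2$. If $I,J\ne O$ and $\ell_I<\ell_J$, then $w_I<w_J$. If
$x^*\ge1+\eta$, then $w_O>w_I$ for all $I\ne O$.
\end{lemma}

\begin{proof}
Since $M>kD$ and $V\ge-k$,
\[
\lambda\ge M+E_{OO}=M+D(U+V)>DU .
\]
Thus $RU\le\alpha U<\lambda/2$. Let $\omega=\max_{I\ne O}w_I$. By
\eqref{eq:eigen} and Lemma~\ref{lem:blocks}(d),
\[
\lambda\omega\le W+\alpha Uw_O+RU\omega
\le2\lambda w_O+\tfrac12\lambda w_O+\tfrac12\lambda\omega ,
\]
so $\omega\le5w_O$. The numbers
\[
\xi_I=\frac{\lambda w_I-W}{Uw_O}=\sum_J\frac{E_{IJ}}U\cdot\frac{w_J}{w_O}
\]
are ordered in the same way as the weights. For $I\ne O$, the difference
$E_{IO}/U-\Gamma\ell_I$ is $\eps$ if $I=N_\emptyset^\eps$, is $V/U$ if
$I=Y_2$, and is $0$ otherwise. Hence
\[
|\xi_I-\Gamma\ell_I|\le1+5R<\Gamma/2 ,
\]
which proves the second assertion.

If $x^*\ge1+\eta$, then $s\ge(x^*-1)^2/x^*$ and $U\le k(x^*-1)$ give
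$s/U\ge\eta/(2k)$. Therefore
\[
\xi_O=\frac{Ds}U+\frac VU\sum_{I\ne O}\alpha_I\frac{w_I}{w_O}
+\frac{w_{Y_2}}{w_O}\ge8\alpha-5\alpha=3\alpha ,
\]
while $\xi_I\le\alpha_I+5R\le2\alpha$ for $I\ne O$.
\end{proof}

\begin{lemma}\label{lem:test}
There are numbers $\theta_j$ and $\kappa_{ji}>0$, depending on $\bx$, such
that in the module of $H_{ji}$
\[
w_{T^+}=\theta_j+\kappa_{ji}H_{ji}(\bz),\qquad
w_{T^-}=\theta_j-\kappa_{ji}H_{ji}(\bz).
\]
\end{lemma}

\begin{proof}
Fix the module. Let $t^\eps$ and $n_\nu^\eps$ be the weights of $T^\eps$ and
$N_\nu^\eps$. Let $f^\eps$ be the average weight of $K_1^\eps,K_2^\eps$, and
$g^\eps$ that of $L_1^\eps,L_2^\eps$. With $\Phi(\ell)=W+\Gamma\ell Uw_O$,
equations \eqref{eq:eigen} give
\begin{align*}
\lambda f^\eps&=\Phi(c_j-1)+Ut^\eps,\\
\lambda g^\eps&=\Phi(c_j+1)+Vt^\eps,\\
\lambda t^\eps&=\Phi(c_j)+2Vf^\eps+2Ug^\eps
 +U\sum_{|\nu|=d}\sum_{\eps'}(h+\eps\eps'h_\nu)n_\nu^{\eps'},\\
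\lambda n_\nu^\eps&=\Phi(c_r+2)
 +\begin{cases}\eps Uw_O&\text{if }\nu=\emptyset\\
 z_an_\mu^\eps&\text{if }\nu=\mu a\end{cases}\\
&\qquad+\begin{cases}
 \sum_{a\in\Sigma}z_{-a}n_{\nu a}^\eps&\text{if }|\nu|<d\\
 V\sum_{\eps'}(h+\eps\eps'h_\nu)t^{\eps'}&\text{if }|\nu|=d.\end{cases}
\end{align*}
Here $\lambda$, $W$ and $w_O$ are the same in all modules, and we regard them
as given. Put $\by^\eps=(f^\eps,g^\eps,t^\eps,(n_\nu^\eps)_\nu)$.

Take half the sum of the equations for the two signs. The terms with $h_\nu$
cancel, and $\bar\by=(\by^++\by^-)/2$ satisfies a system
$(\lambda\mathbf I-\bar{\mathbf L})\bar\by=\mathbf b$ in which
$\bar{\mathbf L}$ and $\mathbf b$ do not depend on $i$. The absolute row sums
of $\bar{\mathbf L}$ are at most $RU<\lambda/2$, so the solution is unique.
Consequently $\theta_j=(t^++t^-)/2$ does not depend on $i$.

Now take half the difference. Write
$\by=(\by^+-\by^-)/2=(f,g,t,(n_\nu)_\nu)$, and let $\mathbf e_\emptyset$ and
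$\mathbf e_t$ be the unit vectors of the coordinates $n_\emptyset$ and $t$. We
obtain
\begin{equation}\label{eq:odd}
(\lambda\mathbf I-\mathbf L)\by=Uw_O\,\mathbf e_\emptyset ,
\end{equation}
where the only elements of $\mathbf L$ that can be nonzero are
\begin{gather*}
\mathbf L_{ft}=U,\qquad\mathbf L_{gt}=V,\qquad
\mathbf L_{tf}=2V,\qquad\mathbf L_{tg}=2U,\\
\mathbf L_{\nu a,\nu}=z_a,\quad\mathbf L_{\nu,\nu a}=z_{-a}\quad(|\nu|<d),
\qquad
\mathbf L_{t\nu}=2Uh_\nu,\quad\mathbf L_{\nu t}=2Vh_\nu\quad(|\nu|=d).
\end{gather*}
The absolute row sums are again less than $\lambda/2$. Hence
$\lambda\mathbf I-\mathbf L$ is invertible, and
$\sum_{q\ge1}(\mathbf L/\lambda)^q$ has row sum norm less than $1$. It follows
that the diagonal elements of $(\lambda\mathbf I-\mathbf L)^{-1}$ are
positive.

Put $\gamma_{d+1}=0$, take $\gamma_d>0$, and define
\[
\gamma_{q-1}=\lambda\gamma_q+2s\gamma_{q+1}\qquad(q=d,d-1,\dots,0).
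\]
These numbers are positive multiples of $\gamma_d$, so $\gamma_d$ can be
chosen to make $\gamma_{-1}=Uw_O$. Let $\by_0$ have the coordinates
$n_\nu=\gamma_{|\nu|}z^\nu$ and $f=g=t=0$. By \eqref{eq:s},
$\sum_{a\in\Sigma}z_az_{-a}=-2s$. For $|\nu|=q\ge1$, the coordinate $\nu$ of
$(\lambda\mathbf I-\mathbf L)\by_0$ is therefore
\[
(\lambda\gamma_q-\gamma_{q-1}+2s\gamma_{q+1})z^\nu=0 .
\]
The coordinate $\emptyset$ is $\lambda\gamma_0+2s\gamma_1=Uw_O$, the
coordinates $f$ and $g$ are $0$, and the coordinate $t$ is
$-2U\gamma_dH_{ji}(\bz)$. Subtracting from \eqref{eq:odd},
\[
(\lambda\mathbf I-\mathbf L)(\by-\by_0)=2U\gamma_dH_{ji}(\bz)\,\mathbf e_t .
\]
Thus $(t^+-t^-)/2=\kappa_{ji}H_{ji}(\bz)$ with
$\kappa_{ji}=2U\gamma_d\big[(\lambda\mathbf I-\mathbf L)^{-1}\big]_{tt}>0$.
\end{proof}

\begin{lemma}\label{lem:cycle}
If for every $j$ there is an $i$ with $H_{ji}(\bz)\ge0$, then
$G(\bA_\Pi(\bx),\bw)$ is strongly connected.
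\end{lemma}

\begin{proof}
Choose one such module in each group. It contains the path
\[
L_1^+\to T^+\to T^-\to K_1^- .
\]
The first and last arcs come from (R1) and Lemma~\ref{lem:blocks}(b). The
middle one comes from Lemma~\ref{lem:test} and Lemma~\ref{lem:blocks}(a).

By Lemmas~\ref{lem:levels} and~\ref{lem:blocks}(a), there is an arc from each
class to every class of lower level. The path in group $j$ starts at level
$c_j-3$ and ends at level $c_j+3$. Since $6>c_1-3$, $c_j+3>c_{j+1}-3$ and
$c_r+3>c_r+2$, the paths join into one from $Y_1$ to $Y_2$. By (R4) it extends
to
\[
Y_0\to Y_1\to\dots\to Y_2\to O .
\]
By (R5), $O$ has an arc to every other class. Every class other than $O$ and
$Y_0$ has an arc to $Y_0$, which has the lowest level. Each class is itself
strongly connected, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cut}
If $x^*\ge1+\eta$ and there is a $j$ with $H_{ji}(\bz)<0$ for all $i$, then
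$G(\bA_\Pi(\bx),\bw)$ is not strongly connected.
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the classes of level less than $c_j$ and the
classes $T^+$ of group $j$. The only classes of level $c_j$ are the $T^\pm$ of
group $j$. By Lemmas~\ref{lem:levels} and~\ref{lem:test}, the classes in
$\mathcal S$ have weight less than $\theta_j$, and all others, including $O$,
have weight greater than $\theta_j$. By Lemma~\ref{lem:blocks}(c), an arc can
leave $\mathcal S$ only if a class outside $\mathcal S$ beats a class in
$\mathcal S$. We check that this does not happen.

The classes $O$, $Y_2$ and $N_\nu^\eps$ lie outside $\mathcal S$, and $Y_1$
lies in $\mathcal S$. This settles (R2)--(R5). In (R1) the winners are $K$ and
$T$ classes, and the losers are $T$ and $L$ classes. In a group $j'<j$ every
winner has level at most $c_j-1$, so it is in $\mathcal S$. In a group $j'>j$
every loser has level at least $c_j+1$, so it is outside $\mathcal S$. In
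group $j$, the winners $K_1^+,K_2^+,T^+$ for the sign $+$ are in $\mathcal S$,
and the losers $T^-,L_1^-,L_2^-$ for the sign $-$ are outside $\mathcal S$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection*{C. The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
An inefficient scale exists if and only if there are a scale, a positive
eigenvector with its eigenvalue, and a nonconstant $0$--$1$ vector marking a
set of nodes that no arc leaves. This is a polynomial system of polynomial
size, so both problems lie in $\forall\mathbb R$.

For hardness, let signs $\chi_{abc}\in\{\pm1\}$ be given for
$1\le a<b<c\le N$. It is $\forall\mathbb R$-complete to decide that there are
no $N$ points in the plane such that each triple $a,b,c$ has orientation
$\chi_{abc}$ (\cite{Mnev,Shor}; see \cite{Matousek} for an exposition). If
such points exist, they can be placed in $(0,1)^2$.

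Put $k=2N$ and $t_m=x_m-m-1$, and let the $a$th point be $(t_{2a-1},t_{2a})$.
Let $\det_{abc}$ be the orientation determinant of a triple. Apply the
construction with $r=1$ to the polynomials
\[
-t_m,\qquad t_m-1,\qquad-\chi_{abc}\det\nolimits_{abc}.
\]
If $x^*<2$, then $-t_1>0$, so we can take $\eta=1$. The eigenvector is then
inefficient exactly when all these polynomials are negative, that is, when the
points lie in $(0,1)^2$ and have the prescribed orientations. Any such scale
satisfies $1<x_1<\dots<x_k$.

The polynomials have degree at most $2$, so $d=4$. There are $O(k^3)$ modules
with $O(k^4)$ classes each, and $h$ is polynomially bounded in $k$. The same
then holds for $R$, $\alpha$, $D$, $\beta$ and $M=2k\beta+1$. Hence the
pattern is constructed in polynomial time.
\end{proof}

The next proof moves a sign change to a place that a small submatrix does not
meet. This idea goes back to the graph construction of Cai, F\"urer and
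Immerman \cite{CFI}.

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take $k=r=m_1=1$, $\eta=1$, $d=q$ and $x_1=2$. Carry out the construction once
for $H=z_1^q$ and once for $H=-z_1^q$. The same constants serve in both cases.
By Lemmas~\ref{lem:cycle} and~\ref{lem:cut}, the eigenvector is efficient for
the first matrix and inefficient for the second.

Call $|\nu|$ the depth of the nodes of $N_\nu^\pm$. A set of at most $q$ nodes
misses one of the depths $0,\dots,q$. Let $p$ be the smallest depth missed,
and exchange $(N_\nu^+,i)$ with $(N_\nu^-,i)$ for all $i$ and all $|\nu|>p$.
Depths are preserved, so this defines an involution on the sets of at most $q$
nodes. On the classes not of depth $p$, the exchange carries the
multiplicities of the first pattern to those of the second. Indeed, it
reverses the sign of $h_\nu$ in (R3) if $p<q$, rule (R3) is not involved if
$p=q$, and the other rules are preserved. Corresponding principal submatrices
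are therefore equal.

It remains to compare the eigenvalues. In the eigenvector of the first matrix,
exchange $t^+$ and $t^-$. Add $f^{-\eps}-f^\eps$ to the weights of
$K_1^\eps,K_2^\eps$, and $g^{-\eps}-g^\eps$ to those of $L_1^\eps,L_2^\eps$.
Since the average levels agree for the two signs, neither $W$ nor
$\sum_{I\ne O}\alpha_Iw_I$ changes. The equations in the proof of
Lemma~\ref{lem:test} give
\[
\lambda(f^{-\eps}-f^\eps)=U(t^{-\eps}-t^\eps),\qquad
\lambda(g^{-\eps}-g^\eps)=V(t^{-\eps}-t^\eps).
\]
Hence the new vector satisfies \eqref{eq:eigen} with every $h_\nu$ replaced by
$-h_\nu$. It is nonzero, because $w_O$ is unchanged. So the principal
eigenvalue of the first matrix is an eigenvalue of the second. The converse
holds by symmetry, and the two principal eigenvalues are equal.
\end{proof}

\subsection*{D. Inefficiency near the consistent scale}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
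There are a nonempty proper set $S$ of nodes and a sequence of scales
decreasing to $1$ along which
\begin{equation}\label{eq:cut}
w_i/w_j<a_{ij}\qquad(i\in S,\ j\notin S).
\end{equation}
Put $\tau=\log x$ and $p_i=\frac1n\sum_j\pi_{ij}$, and normalize
$\sum_iw_i=n$. The eigenvector is analytic in $\tau$, so $\bw=\one+O(\tau)$
and $\lambda w_i=n(1+\tau p_i)+O(\tau^2)$. By \eqref{eq:cut}, the numbers
$\pi'_{ij}=\pi_{ij}-p_i+p_j$ are nonnegative for $i\in S$, $j\notin S$. The
matrix $\Pi'=[\pi'_{ij}]$ is skew-symmetric with zero row sums, so its
elements sum to zero over every cut. Hence $\pi'_{ij}=0$ for $i\in S$,
$j\notin S$.

It follows that all differences $p_i-p_j$ are integers. As $|p_i|<1$, the
$p_i$ take either one value, or two values that differ by $1$. In the second
case $\pi'_{ij}=\pi_{ij}-1\le0$ whenever $p_i>p_j$. These pairs form a cut, so
these elements vanish. In both cases $\Pi'$ is a pattern with one grade, and
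$\bA_{\Pi'}(x)$ is diagonally similar to $\bA_\Pi(x)$. We may thus assume
$\Pi=\Pi'$.

Let $\mathbf P$ be the $0$--$1$ matrix of the positions with $\pi_{ij}=1$. Its
$i$th row and $i$th column have the same sum $d_i$. So $\mathbf P$ is, after
reordering, a direct sum of irreducible blocks, where $1\times1$ zero blocks
are allowed. Each block lies in $S$ or in its complement. Now
$\bw=\one+O(\tau^2)$, and therefore
\[
\lambda w_i=n+d_i(x+1/x-2)+O(\tau^3)=n+d_i\tau^2+O(\tau^3).
\]
By \eqref{eq:cut}, $d_i\le d_j$ for $i\in S$, $j\notin S$. The $d_i$ are not
all equal, since otherwise $\bw=\one$ and \eqref{eq:cut} fails.

The spectral radius of an irreducible block lies between its smallest and
largest row sums, and strictly between them unless they are equal. If all
blocks had the same spectral radius $\varrho$, then
$\varrho\le\max_{i\in S}d_i\le\min_{j\notin S}d_j\le\varrho$, and every $d_i$
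would equal $\varrho$. So some block has smaller spectral radius than
$\mathbf P$.

Suppose that $\Reg(\Pi)$ contains a sequence $x\to\infty$. Since
$\bA_\Pi(x)/x\to\mathbf P$, along a subsequence $\bw$ tends to a nonnegative
eigenvector $\bw^*$ of $\mathbf P$ for its spectral radius. On each block
$\bw^*$ is either positive or zero, and it is zero on a block of smaller
spectral radius. The elements of $\bA_\Pi(x)$ between different blocks are
$1$. For large $x$ in the subsequence, no arc leaves the zero set of $\bw^*$.
This contradicts $x\in\Reg(\Pi)$.
\end{proof}

\subsection*{E. The lower bound on the degree}

The notation of this part is independent of the previous ones. The degree of a
rational function of one variable is the larger of the degrees of its
numerator and denominator in lowest terms.

\begin{proposition}\label{prop:lower}
If $m\ge2$ and $n\ge6m+11$, then $\Delta(n)\ge m^2/8$.
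\end{proposition}

\begin{proof}
We construct a family with three parameters in which the boundary of
efficiency is a rational surface of high degree.

\emph{Step 1: the family.} Divide the nodes into a single node $o$, triples
$P_0,\dots,P_{m+1}$, triples $Q_0,\dots,Q_m$, and a nonempty remainder $Z$.
With $\mathbf C$ as in Example~\ref{ex:cyclic}, let the principal submatrix on
$P_l$ be $\mathbf C(p_l)$ and that on $Q_j$ be $\mathbf C(q_j)$. For $i\in P_l$
put $a_{oi}=1+u_l$ and $a_{io}=1+v_l$, where
\[
u_0=-\tfrac12,\quad v_0=1,\qquad
u_l=u>0,\quad v_l=v=-\frac u{1+u}\quad(l\ge1).
\]
All other elements are $1$. Write $d(p)=p+1/p-2$ and $d_l=d(p_l)$.

Normalize $\sum_iw_i=\lambda$, so that the weights on $Z$ are $1$. By symmetry
the weights are constant on each triple. Denote them by $y_l$ on $P_l$, by
$r_j$ on $Q_j$, and by $\omega$ at $o$. The eigenvector equations and the
normalization are
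\begin{equation}\label{eq:family}
\begin{gathered}
(\lambda-d_l)y_l=\lambda+v_l\omega,\qquad(\lambda-d(q_j))r_j=\lambda,\\
\lambda(\omega-1)=3\sum_lu_ly_l,\qquad
\lambda=|Z|+\omega+3\sum_ly_l+3\sum_jr_j .
\end{gathered}
\end{equation}
Conversely, a positive solution of \eqref{eq:family} is the principal
eigenvector.

We choose a base point by prescribing its weights. Let $\omega=1$ and
$y_0=3/2$, and let $y_1,\dots,y_{m+1},r_0,\dots,r_m$ be distinct numbers in
$(1,3/2)$. The second line of \eqref{eq:family} determines $u>0$ and
$\lambda>n$. The first line then gives values of $d_l$ and $d(q_j)$ in
$(0,\lambda)$, and hence values $p_l,q_j>1$. The numbers $d_1,\dots,d_{m+1}$
are distinct. So are $q_1,\dots,q_m$, whose base values we call
$\gamma_1,\dots,\gamma_m$.

From now on $u$ and $p_1,\dots,p_{m+1}$ are fixed, and $q_j=\gamma_jt$ for
$j\ge1$. The parameters are $p_0,q_0,t$, with $t=1$ at the base point. Near
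that point, all triples have weights greater than $1$, the heaviest is $P_0$,
and $\omega/y_0>1/2$. If $\omega>1$, no arc leaves $Z$. If $\omega\le1$, all
arcs of
\[
Z\to o\to P_0\to(\text{any other triple})\to Z
\]
are present. Thus, near the base point, $\bw$ is efficient if and only if
$\omega\le1$.

\emph{Step 2: the boundary.} Eliminating the $y_l$ from \eqref{eq:family}
gives
\begin{equation}\label{eq:omega}
(\omega-1)\Big(\lambda-3\sum_l\frac{u_lv_l}{\lambda-d_l}\Big)
=3\sum_l\frac{u_l(\lambda+v_l)}{\lambda-d_l}.
\end{equation}
The second factor on the left is positive, because $u_lv_l<0$. Given
$(\lambda,d_0,t)$ near its base value, we can solve successively for $\omega$,
the $y_l$, the $r_j$ with $j\ge1$, then $r_0$, and finally $q_0>1$. The
solution is continuous and positive, so it gives a matrix of the family
together with its principal eigenvector. The right side of \eqref{eq:omega} is
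strictly decreasing in $d_0$, and it vanishes for
\[
d_0=\varphi(\lambda):=\lambda-\frac{\lambda+1}
{2u(\lambda+v)\sum_{l=1}^{m+1}(\lambda-d_l)^{-1}} .
\]
For this value of $d_0$, the normalization gives
$r_0=\chi(\lambda)-\lambda\sigma_\lambda(t)$, where $\chi$ is a rational
function and
\[
\sigma_\lambda(t)=\sum_{j=1}^m\frac1{\lambda-d(\gamma_jt)} .
\]
Hence
\[
d(q_0)=\psi_\lambda(t):=\lambda-\frac{\lambda}
{\chi(\lambda)-\lambda\sigma_\lambda(t)} .
\]
So each $(\lambda,t)$ in an open set gives a matrix, with
$d(p_0)=\varphi(\lambda)$ and $d(q_0)=\psi_\lambda(t)$, whose eigenvector is
efficient and which is a limit of matrices of the family with inefficient
eigenvector.

Take a polynomial criterion of degree $\Delta$. On the family its members
become Laurent polynomials $f(p_0,q_0,t)$, in which the exponents of $t$ lie
between $-\Delta$ and $\Delta$. Discard those that vanish identically. At each
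of the boundary matrices just found, one of the remaining members vanishes,
since otherwise all signs would be locally constant. For each remaining $f$
there is a nonzero polynomial $F(a,b,t)$, of degree at most $8\Delta$ in $t$,
such that
\[
F\big(d(p_0),d(q_0),t\big)
=t^{4\Delta}\prod_{\eps,\eps'=\pm1}f\big(p_0^{\eps},q_0^{\eps'},t\big),
\]
because the product is invariant under inversion of $p_0$ and of $q_0$. The
product of the rational functions $F(\varphi(\lambda),\psi_\lambda(t),t)$
vanishes on an open set. For one of these polynomials, therefore,
\begin{equation}\label{eq:vanish}
F\big(\varphi(\lambda),\psi_\lambda(t),t\big)\equiv0 .
\end{equation}
This is an identity of rational functions, so we may now let $\lambda$ be
complex.

\emph{Step 3: the degrees.} The sum in the denominator of $\varphi$ has a zero
between any two consecutive values among $d_1,\dots,d_{m+1}$. These $m$ zeros
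are positive, so they are poles of $\varphi$. Thus $\varphi$ has degree at
least $m$.

Put $\mu=\lambda+2$ and $\Gamma_i=\sum_j\gamma_j^i$. Then
\[
\sigma_\lambda(t)=-\sum_{j=1}^m\frac{\gamma_jt}{1-\mu\gamma_jt+\gamma_j^2t^2}
=-\Gamma_1t-\mu\Gamma_2t^2-(\mu^2-1)\Gamma_3t^3+O(t^4).
\]
The poles of the summands are $\tau^{\pm1}/\gamma_j$, where $\tau+1/\tau=\mu$.
They are distinct unless $\tau^2=\gamma_i/\gamma_j$ for some $i,j$. Call
$\lambda$ \emph{regular} if these poles are distinct, $\lambda\ne0$, and
$\lambda$ is not a pole of $\chi$ or $\varphi$. All but finitely many
$\lambda$ are regular. For regular $\lambda$, the function $\sigma_\lambda$
has degree $2m$, and so does its M\"obius transform $\psi_\lambda$.

At most two regular values of $\lambda$ give the same function $\psi_\lambda$.
Indeed, if $\psi_\lambda=\psi_{\lambda'}$, then $\sigma_{\lambda'}$ is
obtained from $\sigma_\lambda$ by a M\"obius transformation fixing $0$. For a
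series $c_1t+c_2t^2+c_3t^3+\cdots$ with $c_1\ne0$, such a transformation
preserves $c_3/c_1-(c_2/c_1)^2$, which is one sixth of the Schwarzian
derivative at $0$. For $\sigma_\lambda$ this quantity is
\[
\mu^2\,\frac{\Gamma_1\Gamma_3-\Gamma_2^2}{\Gamma_1^2}
-\frac{\Gamma_3}{\Gamma_1}.
\]
The $\gamma_j$ are distinct and $m\ge2$, so $\Gamma_1\Gamma_3>\Gamma_2^2$ by
the Cauchy--Schwarz inequality. Hence $\psi_\lambda$ determines $\mu^2$.

For all but finitely many $a\in\mathbb C$, the polynomial $F(a,b,t)$ in $b,t$
is nonzero, and $\varphi(\lambda)=a$ has at least $m$ distinct regular
solutions. Fix such an $a$. These solutions give at least $m/2$ different
functions $\psi_\lambda=N_\lambda/D_\lambda$, written in lowest terms. By
\eqref{eq:vanish} and Gauss's lemma, each polynomial
$D_\lambda(t)b-N_\lambda(t)$ divides $F(a,b,t)$. These polynomials are
irreducible, have degree $2m$ in $t$, and are not proportional for different
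$\psi_\lambda$. Comparing degrees in $t$ gives $8\Delta\ge(m/2)\cdot2m=m^2$.
\end{proof}

\end{document}
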